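\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{exam}{Example}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\HH}{\mathcal H}
\newcommand{\R}{\mathfrak R}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf A Leave-One-Out Proof of the Prediction Rate for Penalized Function-on-Function Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun, Du, Wang and Ma obtained the prediction rate $n^{-2r/(2r+1)}$ for penalized function-on-function regression in a reproducing kernel Hilbert space. They assumed square-integrable errors, a fourth moment condition on the predictor, and eigenvalues of order $k^{-2r}$. We give a short proof of this upper bound under the same assumptions, for every $r>0$ and for penalties with a finite dimensional null space. The proof makes no comparison between sample and population covariance operators. It bounds the error at one new curve by the leave-one-out identity, and passes to the risk by the Paley--Zygmund inequality. The rate is uniform over coefficient functions of bounded roughness. The original statement omits this restriction, and we show that it is false without one. We also show that the accompanying lower bound fails as stated, and we prove lower bounds under explicit Gaussian assumptions on the errors.
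\end{abstract}

\section{Introduction}\label{sec:intro}

Roughness penalties are a standard tool for regression on functional predictors. For a scalar response, \citet{YC} developed their theory in a reproducing kernel Hilbert space. \citet{CY} then identified the prediction rate in terms of one operator built from the reproducing kernel and the covariance kernel. \citet{SDWM}, referred to below as SDWM, studied the case where the response is also a curve. Their applications were to predict precipitation profiles from temperature profiles, and gene expression over time from histone levels along the genome.

After centering, the model is
\begin{equation}\label{eq:model}
Y_i(t)=\int_0^1\beta(t,s)X_i(s)\,ds+\epsilon_i(t),\qquad t\in[0,1],\quad i=1,\ldots,n,
\end{equation}
and $\beta$ is estimated by least squares with a roughness penalty $\lambda J(\beta)$. The main result of SDWM is their Theorem 3.1. Under a fourth moment condition on $X$, it states that the excess prediction risk is of order $n^{-2r/(2r+1)}$ in probability, provided that $\lambda$ is of that order and the eigenvalues of a certain operator $\Pi$ decay like $k^{-2r}$. The difficulty in such a result is that the estimator inverts a sample covariance operator, while its risk is measured by the population covariance operator.

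The usual approach is to estimate the difference between these two operators. \citet{Lian}, who penalized in the $s$ direction only, used resolvent expansions to split the error into four terms, together with a Hilbert--Schmidt estimate of the weighted difference. \citet{RST} treated an additive model with a norm penalty and $r>1/2$, and split the variance alone into five terms. \citet{DT} derived the rate for a thin-plate penalty from a Bahadur representation, assuming simultaneous diagonalization and exponential moments. See also \citet{THN} for non-asymptotic bounds.

A second approach uses the exchangeability of the training and test observations, as in \citet{FW} and \citet{Mou}. The work closest to ours is the elementary analysis of scalar-response ridge regression by \citet{MR}. They combined exchangeability with the Sherman--Morrison formula and operator convexity, in separate arguments for the bias and the variance, and obtained a bound in expectation. Their argument needs a bounded predictor and a penalty that is a squared norm, because these give a deterministic bound on the effect of adding one observation. Neither is available in the setting of SDWM, which includes Gaussian predictors and spline penalties.

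In this paper, we observe that no deterministic bound is needed. By the Paley--Zygmund inequality, a large risk produces a large error at a single new curve with probability bounded away from zero. It is therefore enough to bound this one error in probability, and the event that the new curve has high leverage can be discarded by Markov's inequality. Outside that event, the leave-one-out lemma of \citet{CW} reduces the problem to a fixed design. Each ingredient is known. In particular, the Paley--Zygmund inequality is familiar from the small-ball method of \citet{Men}, where it leads to a uniform lower bound on an empirical process. Here it is applied to one function at one observation.

The resulting proof has the following features: (i) it uses no covariance concentration, resolvent expansion, operator convexity or empirical process theory; (ii) one identity handles bias and variance together; (iii) the null space of the penalty needs no identifiability assumption; (iv) it gives an explicit bound for every $n$ and $\lambda$.

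One qualification should be stated at the outset. SDWM take a supremum over the whole function space, and in that literal form their theorem is false. We prove it with the supremum over $\{J(\beta)\le M\}$ for any $M$. These sets contain the norm balls over which such results are stated by \citet{Lian} and \citet{RST}. The other two theorems of SDWM, a lower bound and a representer theorem, also fail as stated. We give counterexamples and prove corrected lower bounds.

Section~\ref{sec:meth} describes the estimator and its smoothing operator. Section~\ref{sec:opt} states the risk bounds, Section~\ref{sec:ex} gives the counterexamples, and Section~\ref{sec:conc} concludes. The proofs follow in the Supplementary Material, whose Section~\ref{sec:main} contains the entire proof of the main theorem.

\section{Penalized Functional Linear Regression}\label{sec:meth}

Throughout, the pairs $(X_i,\epsilon_i)$ are independent copies of $(X,\epsilon)$. Here $X$ and $\epsilon$ are independent centered random elements of $L_2=L_2[0,1]$, with $\E\|X\|^2<\infty$ and $\sigma^2=\E\|\epsilon\|^2<\infty$. An unmarked norm is the $L_2$ norm for functions and the operator norm for operators. We write $\eta_b(X)=\int_0^1b(\cdot,s)X(s)\,ds$.

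\subsection{The Estimator}

Let $K$ be a square-integrable reproducing kernel on $[0,1]^2$, also regarded as an integral operator. As usual, its Hilbert space $\HH$ is identified with the range of $K^{1/2}$, so that $K^{1/2}$ maps $(\ker K)^\perp$ isometrically onto $\HH$. Let $\HH=\HH_0\oplus\HH_1$ be an orthogonal decomposition with $N=\dim\HH_0<\infty$. The penalty $J(b)$ is the squared $\HH$-norm of the component of $b$ in $\HH_1$. We assume $\beta\in\HH$, and let $\hat\beta_n$ be any measurable minimizer over $\HH$ of
\begin{equation}\label{eq:obj}
\sum_{i=1}^n\|Y_i-\eta_b(X_i)\|^2+\mu J(b),\qquad \mu=n\lambda>0.
\end{equation}

SDWM work in the \emph{tensor product setting}. This means that $K=K_y\otimes K_x$, that the marginal spaces split as $\HH_y=\HH_{0y}\oplus\HH_{1y}$ and $\HH_x=\HH_{0x}\oplus\HH_{1x}$ with finite dimensional first summands, and that $\HH_0=\HH_{0y}\otimes\HH_{0x}$. Our main theorem does not need this structure.

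\begin{exam}\label{ex:spline}
For tensor product cubic splines, $\HH_y$ and $\HH_x$ are both the second order Sobolev space with squared norm $(\int g)^2+(\int g')^2+\int(g'')^2$. The spaces $\HH_{0y}$ and $\HH_{0x}$ consist of the linear functions. The common eigenvalues of $K_y$ and $K_x$ satisfy $\kappa_k\asymp k^{-4}$; see \citet{Wahba} for background.
\end{exam}

\subsection{The Smoothing Operator}

Adjoin to the sample an independent observation $(X_0,Y_0)$, which will serve as the test observation. Define $D:\HH\to L_2^{n+1}$ by
\[
Db=(D_0b,\ldots,D_nb),\qquad D_ib=\eta_b(X_i).
\]
This operator is bounded, since $\|D_i\|^2\le\|K\|\,\|X_i\|^2$. Let $P$ be the orthogonal projection onto $D\HH_0$, and put $B=(I-P)D$. The next lemma is the familiar description of the hat matrix of a smoothing spline.

\begin{lemma}\label{lem:S}
For every $y\in L_2^{n+1}$, the criterion $\|y-Db\|^2+\mu J(b)$ has a minimizer in $\HH$. Every minimizer satisfies $Db=Sy$, where
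\begin{equation}\label{eq:S}
S=P+B(B^*B+\mu)^{-1}B^*.
\end{equation}
Moreover, $0\le S\le I$ and $\|(S-I)D\beta\|^2\le\mu J(\beta)$.
\end{lemma}

The same lemma with $n$ curves shows that \eqref{eq:obj} has a minimizer. We view $S$ as a matrix of operators $S_{ij}$ on $L_2$, $0\le i,j\le n$, and call
\[
h=\E\|S_{00}\|
\]
the \emph{mean leverage}. It does not depend on $\beta$ or on the errors.

\section{Mean Prediction Risk}\label{sec:opt}

Let $\E^*$ denote expectation over $X_0$ alone. The excess risk of the estimator is
\[
\R_n=\E^*\|\eta_{\hat\beta_n}(X_0)-\eta_\beta(X_0)\|^2,
\]
and the risk $\R_n(\tilde\eta)$ of any other predictor $\tilde\eta$ is defined in the same way. Let $C$ be the covariance operator of $X$. The operator introduced by SDWM is $\Pi=K^{1/2}(I\otimes C)K^{1/2}$, where $C$ acts on the variable $s$. Let $\rho_1\ge\rho_2\ge\cdots$ be its positive eigenvalues, with orthonormal eigenfunctions $\phi_k$. The functions $e_k=K^{1/2}\phi_k$ are orthonormal in $\HH$. For $b=K^{1/2}f$ we have $\E\|\eta_b(X)\|^2=\langle f,\Pi f\rangle$, that is,
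\begin{equation}\label{eq:diag}
\E\|\eta_b(X)\|^2=\sum_k\rho_k\langle b,e_k\rangle_{\HH}^2,\qquad b\in\HH.
\end{equation}

\begin{theorem}\label{thm:upper}
Assume that, for some constant $c$ and all $f\in L_2$,
\begin{equation}\label{eq:mom}
\E\langle f,X\rangle^4\le c\,\big(\E\langle f,X\rangle^2\big)^2.
\end{equation}
Then, for all $n\ge1$, $\lambda>0$, $\tau>0$ and $\beta\in\HH$,
\begin{equation}\label{eq:finite}
\PP\{\R_n\ge\tau\}\le 8ch+\frac{32c}{\tau}\big\{\lambda J(\beta)+\sigma^2h\big\},
\end{equation}
and
\begin{equation}\label{eq:h}
h\le\frac1{n+1}\Big\{N+\sum_k\min(1,2\rho_k/\lambda)\Big\}.
\end{equation}
If also $\rho_k=O(k^{-2r})$ for some $0<r<\infty$ and $\lambda\asymp n^{-2r/(2r+1)}$, then $h=O(\lambda)$, and for every $M<\infty$,
\begin{equation}\label{eq:rate}
\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{J(\beta)\le M}\PP\big\{\R_n\ge An^{-\frac{2r}{2r+1}}\big\}=0.
\end{equation}
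\end{theorem}

The moment condition of SDWM is \eqref{eq:mom} with $f=b(t,\cdot)$, integrated over $t$, for all $b\in L_2([0,1]^2)$. Taking $b(t,s)=f(s)$ shows that the two conditions are equivalent. Thus \eqref{eq:rate} is their Theorem 3.1, with the restriction on $\beta$ discussed in Section~\ref{sec:intro}. By \eqref{eq:finite}, the supremum may instead be taken over all of $\HH$ if the threshold is multiplied by $1+J(\beta)$.

Apart from the constant $c$, the design enters \eqref{eq:finite} only through $h$. In the tensor product setting, $h$ can be bounded using the predictor side alone. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $K_x^{1/2}CK_x^{1/2}$.

\begin{theorem}\label{thm:tensor}
In the tensor product setting, assume \eqref{eq:mom} and $\gamma_k=O(k^{-2q})$ for some $q>1/2$. If $\lambda\asymp n^{-2q/(2q+1)}$, then \eqref{eq:rate} holds with $q$ in place of $r$.
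\end{theorem}

This rate was obtained for other estimators by \citet{Lian} and, as the dense sampling term of a more general rate, by \citet{YY}. Theorem~\ref{thm:tensor} shows that the estimator \eqref{eq:obj} attains it. Since $\Pi=K_y\otimes K_x^{1/2}CK_x^{1/2}$, we have $\rho_k\ge\|K_y\|\gamma_k$, and $q$ may exceed $r$. Which exponent is optimal depends on the errors.

\begin{theorem}\label{thm:low}
Let $M,p,\varsigma,c_0>0$, and assume one of the following.
\begin{itemize}
\item[(a)] The tensor product setting holds, and $\gamma_k\ge c_0k^{-2p}$ for all $k$. The error is distributed as $\varsigma\xi w+\epsilon'$, where $w\in\HH_y$, $\|w\|=1$, and $\xi$ is standard normal and independent of $\epsilon'$.
\item[(b)] We have $\rho_k\ge c_0k^{-2p}$ for all $k$, and the errors in \eqref{eq:model} are replaced by Gaussian white noise of intensity $\varsigma^2$.
\end{itemize}
Then, with the infimum over all predictors based on the training sample,
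\[
\lim_{a\to0}\liminf_{n\to\infty}\inf_{\tilde\eta}\sup_{\|\beta\|_{\HH}^2\le M}\PP\big\{\R_n(\tilde\eta)\ge an^{-\frac{2p}{2p+1}}\big\}=1.
\]
\end{theorem}

For the errors in (a), the rate of Theorem~\ref{thm:tensor} is therefore minimax when $\gamma_k\asymp k^{-2q}$. In particular, the optimality claim of SDWM holds on balls for these errors when $q=r$. White noise is not square-integrable and lies outside their model. Our proof of \eqref{eq:rate} nevertheless covers it when $r>1/2$ (Section~\ref{sec:white}). In that case (b) shows that \eqref{eq:rate} is minimax when $\rho_k\asymp k^{-2r}$.

\section{Counterexamples}\label{sec:ex}

Both examples below use the cubic splines of Example~\ref{ex:spline}. Neither is needed for the proofs of the theorems.

\begin{exam}\textbf{A constant predictor.}
Let $X(s)=Z$ for all $s$, where $Z=\pm1$ with equal probabilities. Then \eqref{eq:mom} holds with $c=1$. Since $C$ has rank one, $\rho_k\asymp k^{-4}$, so the assumptions of SDWM hold with $r=2$.

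Put $g_b=\int_0^1b(\cdot,s)\,ds$. The quantity $\int(g_b'')^2$ is the squared norm of the projection of $b$ onto $\HH_{1y}\otimes\operatorname{span}\{1\}$. Hence $J(b)\ge\int(g_b'')^2$, with equality if $b$ does not depend on $s$. It follows that $\R_n=\|\hat g-g_\beta\|^2$, where $\hat g=g_{\hat\beta_n}$ minimizes
\[
\|\bar Y-g\|^2+\lambda\int(g'')^2,\qquad
\bar Y=\frac1n\sum_{i=1}^nZ_iY_i=g_\beta+\frac1n\sum_{i=1}^nZ_i\epsilon_i.
\]

\emph{The upper bound is not uniform over $\HH$.} The map $\bar Y\mapsto\hat g$ is linear and nonrandom. It does not fix $t^2$, because slightly shrinking $g=t^2$ lowers the criterion for $\bar Y=t^2$. For $\beta(t,s)=Lt^2$ and fixed $n$, we thus have $\R_n\to\infty$ almost surely as $L\to\infty$. The supremum in \eqref{eq:rate} would equal one if it were taken over $\HH$.

\emph{The lower bound of SDWM fails.} The predictor $\tilde\eta(X_0)=Z_0\bar Y$ has expected risk $\sigma^2/n$ for every $\beta$. Their Theorem 3.2 asserts a lower bound of order $n^{-4/5}$.

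\emph{The representer theorem of SDWM fails.} Let $n=1$, and let $Y_1$ be a nonzero step function with integral zero. Their Theorem 2.1 would make $\hat g$ the sum of a linear function and a multiple $\alpha K_{1y}\bar Y$, where $K_{1y}$ is the kernel of $\HH_{1y}$. We have $(K_{1y}\bar Y)^{(4)}=\bar Y-\int\bar Y=\bar Y$. The Euler equation $\hat g+\lambda\hat g^{(4)}=\bar Y$ then gives $\hat g=(1-\lambda\alpha)\bar Y$. Continuity forces $\hat g=0$, and the Euler equation gives $\bar Y=0$, a contradiction.
\end{exam}

\begin{exam}\textbf{A general predictor.}
On balls, the failure of the lower bound is not special to predictors of finite rank. Let $X$ be any nonzero predictor satisfying \eqref{eq:mom}. The $k$th eigenvalue of $C$ is at most $\tr C/k$. The singular value inequality $s_{2k-1}(UV)\le s_k(U)s_k(V)$, applied to $C^{1/2}K_x^{1/2}$, therefore gives $\gamma_k=O(k^{-5})$.

The eigenvalues of $\Pi$ are the products $\kappa_j\gamma_k$. The number of them exceeding $x$ is at most a constant times $\sum_k(\gamma_k/x)^{1/4}=O(x^{-1/4})$. Together with $\rho_k\ge\kappa_k\gamma_1$, this gives $\rho_k\asymp k^{-4}$. The lower bound claimed by SDWM is again $n^{-4/5}$. By Theorem~\ref{thm:tensor}, their own estimator with $\lambda\asymp n^{-5/6}$ attains the rate $n^{-5/6}$ uniformly over $\{J(\beta)\le M\}$.
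\end{exam}

\section{Conclusion}\label{sec:conc}

Under the moment condition \eqref{eq:mom}, the prediction rate of penalized function-on-function regression follows from a fixed design calculation and the average leverage of one curve. The proof of \eqref{eq:finite} uses the moment condition only to ensure that the squared error at a new curve exceeds half of its mean with a fixed probability. The price of this simplicity is a weak tail bound. Inequality \eqref{eq:finite} suffices for rates in probability, which is what SDWM assert, but it does not give exponential tails or a bound on $\E\R_n$.

\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

\subsection{Proof of the Main Theorem}\label{sec:main}

\begin{proof}[Proof of Lemma~\ref{lem:S}]
Write $b=b_0+b_1$ with $b_j\in\HH_j$. Since $B$ vanishes on $\HH_0$, the criterion equals
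\[
\|Py-PDb\|^2+\|(I-P)y-Bb_1\|^2+\mu\|b_1\|_{\HH}^2.
\]
For any $b_1$, a choice of $b_0$ makes the first term zero. The remaining terms have the unique minimizer $b_1=(B^*B+\mu)^{-1}B^*y\in\HH_1$. Thus $Db=Py+Bb_1=Sy$. The two summands of $S$ lie between $0$ and $I$ and have orthogonal ranges, so $0\le S\le I$. For the last claim, take $y=D\beta$ and compare a minimizer with $b=\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Delta=D_0(\hat\beta_n-\beta)$ be the error at the test curve, so that $\R_n=\E^*\|\Delta\|^2$.

\medskip\noindent\emph{Step 1: one test curve suffices.}
By the Cauchy--Schwarz inequality and \eqref{eq:mom},
\[
\E^*\|\Delta\|^4=\iint\E^*\{\Delta(t)^2\Delta(t')^2\}\,dt\,dt'\le c\,\R_n^2.
\]
The Paley--Zygmund inequality states that $\PP\{U\ge\E U/2\}\ge(\E U)^2/(4\E U^2)$ for $U\ge0$ with $0<\E U^2<\infty$. Apply it to $\|\Delta\|^2$, conditionally on a training sample for which $\R_n\ge\tau$. Averaging over such samples gives
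\begin{equation}\label{eq:pz}
\PP\{\R_n\ge\tau\}\le4c\,\PP\{\|\Delta\|^2\ge\tau/2\}.
\end{equation}

\medskip\noindent\emph{Step 2: the leave-one-out identity.}
Add to \eqref{eq:obj} the term $\|D_0\hat\beta_n-D_0b\|^2$. It is nonnegative and vanishes at $\hat\beta_n$, so $\hat\beta_n$ remains a minimizer. By Lemma~\ref{lem:S}, $D\hat\beta_n=Sy$ with
\[
y=(D_0\hat\beta_n,Y_1,\ldots,Y_n)=D\beta+(\Delta,\epsilon_1,\ldots,\epsilon_n).
\]
Coordinate $0$ of this equation reads
\begin{equation}\label{eq:loo}
(I-S_{00})\Delta=u,\qquad u=\{(S-I)D\beta\}_0+\sum_{i=1}^nS_{0i}\epsilon_i.
\end{equation}
Hence $\|\Delta\|\le2\|u\|$ whenever $\|S_{00}\|\le1/2$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\PP\{\|\Delta\|^2\ge\tau/2\}\le\PP\{\|S_{00}\|>1/2\}+\PP\{\|u\|^2\ge\tau/8\}\le2h+\frac8\tau\E\|u\|^2.
\end{equation}

\medskip\noindent\emph{Step 3: the fixed design error.}
Put $\boldsymbol\epsilon=(\epsilon_0,\ldots,\epsilon_n)$, and let $v=(S-I)D\beta+S\boldsymbol\epsilon$ be the error of the fit to all $n+1$ observations. The errors are centered and independent of each other and of $D$. Since $S^2\le S$, Lemma~\ref{lem:S} gives
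\[
\E\|v\|^2\le\mu J(\beta)+\sum_{i=0}^n\E\langle\epsilon_i,S_{ii}\epsilon_i\rangle\le\mu J(\beta)+\sigma^2\sum_{i=0}^n\E\|S_{ii}\|.
\]
Permuting the observations permutes the blocks of $S$ and the coordinates of $v$. Thus $\E\|S_{ii}\|=h$ for all $i$, and $\E\|v_0\|^2=\E\|v\|^2/(n+1)$. Also $v_0=u+S_{00}\epsilon_0$, where $\epsilon_0$ is centered and independent of $(u,S_{00})$. Therefore
\[
\E\|u\|^2\le\E\|v_0\|^2\le\lambda J(\beta)+\sigma^2h.
\]
With \eqref{eq:pz} and \eqref{eq:markov}, this proves \eqref{eq:finite}.

\medskip\noindent\emph{Step 4: the mean leverage.}
By \eqref{eq:S}, $\sum_i\|S_{ii}\|\le\tr S\le N+\tr F$, where $F=B^*B(B^*B+\mu)^{-1}$. This operator satisfies both $F\le I$ and $F\le D^*D/\mu$. Complete $\{e_k\}$ to an orthonormal basis of $\HH$, with $\rho_k=0$ for the added vectors. By \eqref{eq:diag},
\[
\E\langle e_k,Fe_k\rangle_{\HH}\le\min\{1,(n+1)\rho_k/\mu\}\le\min(1,2\rho_k/\lambda).
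\]
Summing over $k$ proves \eqref{eq:h}.

Now let $\rho_k=O(k^{-2r})$ and $\lambda\asymp n^{-2r/(2r+1)}$. If $r>1/2$, splitting the sum in \eqref{eq:h} at $k=\lambda^{-1/(2r)}$ gives $h=O(n^{-1}\lambda^{-1/(2r)})=O(\lambda)$. At $\tau=An^{-2r/(2r+1)}$, the right side of \eqref{eq:finite} is then $O(\lambda)+O\{(M+\sigma^2)/A\}$, which proves \eqref{eq:rate}.

\medskip\noindent\emph{The remaining range $r\le1/2$.}
For continuous $K$ we have $\sum_k\rho_k\le\|C\|\tr K<\infty$, so the hypothesis $\rho_k\asymp k^{-2r}$ of SDWM excludes this range. For general $K$ a crude bound suffices. If $y$ is a unit vector supported on coordinate $i$, then $\|Py\|^2\le\tr P_{ii}$ and $\|B^*y\|_{\HH}\le\|D_i\|+\|D\|\,\|Py\|$. Since $S\le P+BB^*/\mu$, $\tr P\le N$ and $\|D\|^2\le\sum_i\|D_i\|^2$, we obtain
\[
\sum_i\|S_{ii}\|\le N+\frac{2(N+1)}\mu\sum_i\|D_i\|^2.
\]
Hence $h=O\{1/(n\lambda)\}$. This is $O(\lambda)$ when $r\le1/2$, and \eqref{eq:rate} follows as before.
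\end{proof}

\subsection{Proof of Theorem~\ref{thm:tensor}}

Let $\kappa=\|K_y\|$, so that $\|g\|^2\le\kappa\|g\|_{\HH_y}^2$. Let $J_x(f)$ be the squared norm of the component of $f\in\HH_x$ in $\HH_{1x}$. Expand $b=\sum_lg_l\otimes f_l$, where $\{f_l\}$ is the union of orthonormal bases of $\HH_{0x}$ and $\HH_{1x}$. Since $\HH_y\otimes\HH_{1x}\subset\HH_1$,
\begin{equation}\label{eq:slice}
J(b)\ge\sum_{l:\,f_l\in\HH_{1x}}\|g_l\|_{\HH_y}^2\ge\frac1\kappa\int_0^1J_x\{b(t,\cdot)\}\,dt.
\end{equation}

Lemma~\ref{lem:S} and Step 4 use only the inner product of the response space. They therefore apply to the scalar-response criterion $\sum_{i=0}^n(z_i-\langle f,X_i\rangle)^2+(\mu/\kappa)J_x(f)$. Its smoothing matrix $\bar S$ satisfies
\[
\E\bar S_{00}\le\frac1{n+1}\Big\{\dim\HH_{0x}+\sum_k\min(1,2\kappa\gamma_k/\lambda)\Big\}=O(\lambda).
\]

A minimizer $b$ in Lemma~\ref{lem:S} is stationary under rescaling, so $\|Db\|^2+\mu J(b)=\langle y,Db\rangle$. The minimum value of the criterion is thus $\langle y,(I-S)y\rangle$, and likewise for $\bar S$. Using \eqref{eq:slice} and minimizing separately at each $t$, we get
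\[
\langle y,(I-S)y\rangle\ge\int_0^1y(t)^\top(I-\bar S)y(t)\,dt.
\]
Taking $y$ supported on coordinate $0$ yields $\|S_{00}\|\le\bar S_{00}$. Hence $h=O(\lambda)$, and \eqref{eq:finite} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:low}}

We use a hypercube of coefficient functions as in \citet{CY}, and in case (a) the reduction to a scalar response of \citet{Lian}. The form of Fano's argument, which needs no packing set, is that of \citet{DW}.

In case (b), put $b_k=\rho_k^{-1/2}e_k$. In case (a), the construction leading to \eqref{eq:diag} gives orthonormal $f_k\in\HH_x$ with $\E\langle f_j,X\rangle\langle f_k,X\rangle=\gamma_k\delta_{jk}$, and we put $b_k=\gamma_k^{-1/2}w\otimes f_k$. In both cases the $b_k$ are orthogonal in $\HH$, with $\|b_k\|_{\HH}^2\le c_1k^{2p}$ for a constant $c_1$, and $\E\langle\eta_{b_j}(X),\eta_{b_k}(X)\rangle=\delta_{jk}$.

Let $m=\lceil n^{1/(2p+1)}\rceil$, draw $\theta$ uniformly from $\{-1,1\}^m$, and set
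\[
\beta_\theta=(4a/n)^{1/2}\sum_{k=1}^m\theta_kb_k.
\]
Then $\|\beta_\theta\|_{\HH}^2\le2^{2p+3}c_1a\le M$ for small $a$. Given a predictor $\tilde\eta$, let $\tilde\theta_k$ be the sign of $\E^*\langle\tilde\eta(X_0),\eta_{b_k}(X_0)\rangle$. We take $\tilde\theta_k=1$ if this number is zero or if $\E^*\|\tilde\eta(X_0)\|^2=\infty$. By Bessel's inequality, each $k$ with $\tilde\theta_k\ne\theta_k$ contributes at least $4a/n$ to the risk. Let $G$ be the event that at most $m/4$ signs are wrong. Outside $G$, the risk is at least $am/n\ge an^{-2p/(2p+1)}$.

Let $\PP$ be the joint law of $\theta$ and the sample generated with $\beta_\theta$. Let $\QQ$ be their joint law when the sample is generated with $\beta=0$. Under $\QQ$ the number of wrong signs is binomial with parameters $m$ and $1/2$, so $\QQ(G)\le e^{-m/8}$ by Hoeffding's inequality. The formula for the Kullback--Leibler divergence of a Gaussian shift gives
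\[
\mathrm{KL}(\PP\,\|\,\QQ)\le\frac n{2\varsigma^2}\E\|\eta_{\beta_\theta}(X)\|^2=\frac{2am}{\varsigma^2}.
\]
In case (a) this also uses data processing: if $\beta_\theta=w\otimes f$, an observation is a fixed function of $(X,\langle f,X\rangle+\varsigma\xi,\epsilon')$.

Data processing applied to the indicator of $G$ gives $\PP(G)\log\{1/\QQ(G)\}\le\mathrm{KL}(\PP\,\|\,\QQ)+\log2$. Consequently, for every $\tilde\eta$,
\[
\PP(G)\le\frac{16a}{\varsigma^2}+\frac{8\log2}m.
\]
The supremum over $\beta$ is at least the average over $\theta$. Letting $n\to\infty$ and then $a\to0$ proves the theorem. \qed

\subsection{The Upper Bound under White Noise}\label{sec:white}

Keep the hypotheses of \eqref{eq:rate} with $r>1/2$, but let the errors be Gaussian white noise of intensity $\varsigma^2$. Since $\sum_k\rho_k<\infty$, the operator $D$ is almost surely Hilbert--Schmidt, so $D^*\boldsymbol\epsilon$, $P\boldsymbol\epsilon$ and $S\boldsymbol\epsilon$ are well defined. As is customary, each least squares criterion is read without its constant term, in the form $\|Db\|^2-2\langle D^*y,b\rangle_{\HH}+\mu J(b)$.

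Formula \eqref{eq:S} and Steps 1, 2 and 4 are unchanged. In Step 3 the variance becomes $\E\|S\boldsymbol\epsilon\|^2=\varsigma^2\E\tr S^2\le\varsigma^2\E\tr S$, and Step 4 bounds $\E\tr S$. Thus \eqref{eq:finite} holds with $\sigma$ replaced by $\varsigma$ and $h$ replaced by the right side of \eqref{eq:h}. This gives \eqref{eq:rate}.

\end{document}
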